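# Subinterval selection for constrained global optimization without knowledge of the minimum value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval branch-and-bound algorithm of Markót, Fernández, Casado and Csendes selects boxes by means of estimates $f_k$ of the global minimum $f^*$. Their convergence theorem requires $f_k\to f^*$ with only finitely many $f_k$ below $f^*$. We show that no deterministic procedure making finitely many evaluations at rational arguments per estimate can meet this requirement on all problems. We replace it by a weaker, sharp condition, and give an explicit rule that satisfies the new condition on every feasible problem with continuous data and zero convergent inclusion functions. For an isotone objective inclusion, the rule reaches any lower bound below $f^*$ in nearly the least possible number of iterations. If this inclusion is the natural interval extension of a smooth expression, and the global minimizers are finitely many, strictly feasible and nondegenerate, the rule finds an $\varepsilon$-optimal feasible point in $O(\log(1/\varepsilon))$ iterations. Without derivative based tests, the Moore–Skelboe rule and Csendes' generalized rule can need $\Omega(\varepsilon^{-n/4})$ iterations on such problems in $n$ variables.

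**Keywords:** global optimization, inequality constraints, interval analysis, subinterval selection, convergence speed.

## 1. Introduction

Given a box $\boldsymbol X_0\subset\mathbb R^n$ with nonempty interior and continuous functions $f,g_1,\dots,g_r$ on it, we consider the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,r,\quad x\in\boldsymbol X_0. \tag{1}$$

We assume that a feasible point exists. The minimum is denoted by $f^*$ and the set of global minimizers by $X^*$.

Interval branch-and-bound methods solve (1) by keeping a list of boxes and subdividing one of them at a time [14]. Markót, Fernández, Casado and Csendes [11] choose this box by an index that combines a measure of feasibility with an estimate $f_k$ of $f^*$. Their main result (Theorem 3 in [11]) gives convergence to global minimizers when $f_k$ tends to $f^*$, eventually from above. Their experiments on box selection use $f_k=f^*$, and they ask how suitable estimates can be produced without prior knowledge.

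We answer this question and strengthen their theorem. Their condition cannot be met in general (Theorem 3), but the threshold $f^*$ in it can be lowered to the least lower bound in the list (Theorem 1). This leaves room for a computable sequence of estimates. Our sequence keeps the efficiency of best-first search for the lower bound (Theorem 4). For strictly feasible nondegenerate minimizers and natural interval extensions of smooth expressions, it also makes the upper bound converge linearly (Theorem 5).

Section 2 fixes the notation and reviews earlier selection rules. Section 3 defines the new estimates, and Section 4 contains the convergence theory. Section 5 proves lower bounds for comparison, and Section 6 concludes.

## 2. Interval algorithms and selection criteria

Intervals and boxes are written in boldface, with underlines and overlines for their endpoints. A box $\boldsymbol X$ has midpoint $m(\boldsymbol X)$, edge lengths $w_l(\boldsymbol X)$ and width $w(\boldsymbol X)=\max_l w_l(\boldsymbol X)$. Distances are taken in the maximum norm, and $d(x)$ is the distance from $x$ to $X^*$.

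Boxes are bisected across their first longest edge. Repeating this indefinitely from $\boldsymbol X_0$ gives a binary tree, whose nodes we call *tree boxes*.

**Definition 1.** An *inclusion function* $\boldsymbol f$ assigns to each box $\boldsymbol X\subseteq\boldsymbol X_0$ an interval containing the range of $f$ on $\boldsymbol X$. It is *zero convergent* if $w(\boldsymbol X_i)\to0$ implies $w(\boldsymbol f(\boldsymbol X_i))\to0$. It is *isotone* if $\boldsymbol f(\boldsymbol X)\subseteq\boldsymbol f(\boldsymbol Y)$ for all tree boxes $\boldsymbol X\subseteq\boldsymbol Y$.

A box passes the *feasibility test* if $\underline{\boldsymbol g}_j(\boldsymbol X)\le0$ for all $j$. For such a box the indices of [11] are

$$p(t,\boldsymbol X)=\frac{t-\underline{\boldsymbol f}(\boldsymbol X)}{w(\boldsymbol f(\boldsymbol X))},\qquad pu(\boldsymbol X)=\prod_{j=1}^r\min\left\{\frac{-\underline{\boldsymbol g}_j(\boldsymbol X)}{w(\boldsymbol g_j(\boldsymbol X))},1\right\},\qquad pup(t,\boldsymbol X)=pu(\boldsymbol X)\,p(t,\boldsymbol X).$$

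A factor with $w(\boldsymbol g_j(\boldsymbol X))=0$ is taken to be 1. Thus $0\le pu\le1$.

**Algorithm.** Start with the list $\{\boldsymbol X_0\}$ and the upper bound $\tilde f=\overline{\boldsymbol f}(\boldsymbol X_0)$. Whenever a box with a feasible midpoint $m$ is generated, including $\boldsymbol X_0$, replace $\tilde f$ by $\min\{\tilde f,f(m)\}$. For $k=1,2,\dots$:

1. Choose an estimate $f_k$.
2. Remove from the list a box $\boldsymbol Y_k$, the *leading box*, with maximal $pup(f_k,\cdot)$. Break ties by maximal $p(f_k,\cdot)$, and then arbitrarily.
3. Bisect $\boldsymbol Y_k$ and store the halves that pass the feasibility test.
4. Optionally, delete the boxes with $\underline{\boldsymbol f}(\boldsymbol X)>\tilde f$ (the *cut-off test*).

Throughout, a *problem* means (1) together with zero convergent inclusion functions $\boldsymbol f,\boldsymbol g_j$. We require $w(\boldsymbol f(\boldsymbol X))>0$ for stored boxes, so that $p$ is defined. Arithmetic is exact and the algorithm is never stopped. It *converges to global minimizers* if every accumulation point of $\{m(\boldsymbol Y_k)\}$ lies in $X^*$.

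Let $\tilde f_k$ be the upper bound and $L_k$ the least value of $\underline{\boldsymbol f}$ in the list at the start of iteration $k$. Boxes containing a global minimizer are never deleted, so
$$L_k\le f^*\le\tilde f_k.$$
If $\boldsymbol f$ is isotone, then $L_k$ is nondecreasing.

The classical Moore–Skelboe rule selects a box with $\underline{\boldsymbol f}=L_k$ [14]. Selection by $p$ was studied for unconstrained problems in [3,4]. Two convergence results are closest to ours. Both assume isotone inclusion functions, and neither gives a rate.

- For constrained problems, Theorem 3 of [11] gives the necessary and sufficient condition
$$f_k\to f^*,\qquad f_k\ge f^*\ \text{ for all but finitely many }k. \tag{2}$$
- For unconstrained problems, Csendes [5] proved convergence without knowledge of $f^*$ when, for a fixed $0<\delta<1$,
$$L_k\le f_k<L_k+\delta(\tilde f_k-L_k). \tag{3}$$

The necessity of (2) concerns errors $f_k-f^*$ that are prescribed before the problem is chosen. It does not exclude estimates that react to the list. Condition (3) allows such estimates, but it is not sufficient under constraints (Remark 2).

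Rates are known for related partitioning methods that give no certified lower bounds. At nondegenerate minimizers, the methods of Munos [12] and of Bartlett, Gabillon and Valko [1] have error bounds of order $e^{-c\sqrt k}$ and $e^{-ck/\log k}$, respectively. Their smoothness assumptions are weaker than those of our Theorem 5.

## 3. An adaptive estimate for constrained problems

Fix an integer $q\ge2$, and let $\nu(k)$ be the largest $i$ such that $q^i$ divides $k$. We keep scales $h_1,h_2,\dots$, each initially equal to 1.

**Rule A.**

(a) If $\nu(k)=0$, set $f_k=L_k$.

(b) If $\nu(k)=i\ge1$, put $t_k=\tilde f_k-h_i^2$, and let $f_k$ be the point of $[L_k,\,L_k+1/\ln k]$ nearest to $t_k$. After $\boldsymbol Y_k$ has been selected, keep $h_i$ if
$$f(m(\boldsymbol Y_k))-t_k\le2^i\,w(\boldsymbol Y_k)^2, \tag{4}$$
and halve $h_i$ otherwise.

The rule uses neither $f^*$, nor derivatives, nor any constant of the problem. Only $\lfloor\log_qk\rfloor$ scales have been used by iteration $k$. Test (4) asks whether a second order lower bound with the guessed constant $2^i$ would reach $t_k$. The guess is never used to delete a box, so all bounds remain rigorous.

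Several ingredients have precedents. Targets below the best known value occur in DIRECT [9], and adaptively halved target gaps in subgradient level methods [7]. Trying all guesses with geometrically decreasing frequencies is Levin's scheduling idea [10]. Applying a heuristic only among nodes with nearly minimal lower bound is the idea of focal search [13].

## 4. Convergence analysis

### 4.1. Conditions on the estimates

The classical theory obtains convergence by selecting a box with minimal lower bound infinitely often [8]. The following lemma gives the form of that reasoning needed here. Part (c) is the sign comparison of [11], applied to a box attaining $L_k$ in place of a box containing a minimizer.

**Lemma 1.**

*(a) For each $\varepsilon>0$, only finitely many tree boxes pass the feasibility test and have $\underline{\boldsymbol f}<f^*-\varepsilon$.*

*(b) We always have $\liminf\underline{\boldsymbol f}(\boldsymbol Y_k)\ge f^*$. The algorithm converges to global minimizers if and only if $\limsup\underline{\boldsymbol f}(\boldsymbol Y_k)\le f^*$.*

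*(c) If $f_k\ge L_k$, then $\underline{\boldsymbol f}(\boldsymbol Y_k)\le f_k$.*

*Proof.* Consider any sequence of distinct tree boxes that pass the feasibility test. Their widths tend to zero, so every subsequence has a further subsequence shrinking to a point $x$. Along it, continuity and zero convergence give $\underline{\boldsymbol g}_j\to g_j(x)$ and $\underline{\boldsymbol f}\to f(x)$. Hence $x$ is feasible and $f(x)\ge f^*$, with equality exactly when $x\in X^*$. This proves (a) and (b).

For (c), a box attaining $L_k$ has $p\ge0$ and $pup\ge0$. A box with $\underline{\boldsymbol f}>f_k$ has $p<0$ and $pup\le0$, so it loses under the first or the second selection criterion. □

**Theorem 1.**

*(a) Suppose that*
$$\limsup f_k\le f^*,\qquad f_k\ge L_k\ \text{ for all but finitely many }k. \tag{5}$$
*Then the algorithm converges to global minimizers, and $f_k\to f^*$.*

*(b) Let sequences $\lambda_k\in[0,1]$ and $e_k\in\mathbb R$ be given, and use*
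$$f_k=(1-\lambda_k)L_k+\lambda_kf^*+e_k .$$
*The algorithm converges to global minimizers on every problem if and only if $e_k\to0$ and only finitely many $e_k$ are negative. Necessity holds already for univariate problems with isotone inclusion functions, with or without the cut-off test.*

*Proof.* 1. Under (5), Lemma 1(c) gives $\underline{\boldsymbol f}(\boldsymbol Y_k)\le f_k$ for large $k$. Both claims of (a) now follow from Lemma 1(b). In (b) we have $L_k+e_k\le f_k\le f^*+e_k$, so sufficiency follows from (a).

2. For necessity, let $\gamma>0$, and let $\rho_0\ge\rho_1\ge\dots$ be positive numbers tending to zero. They will be chosen below. On $\boldsymbol X_0=[0,1]$ put
$$f(x)=6\gamma\max\{0,x-\tfrac12\},\qquad g(x)=\min\{|x-\tfrac13|,|x-\tfrac23|\}.$$
The feasible points are $1/3$, with value $f^*=0$, and $2/3$, with value $\gamma$. As inclusions take the exact ranges, with two exceptions:

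- If $\boldsymbol X$ contains a feasible point, let $\boldsymbol g(\boldsymbol X)=[-w(\boldsymbol X),w(\boldsymbol X)]$.
- If $1/3\in\boldsymbol X$ and $2^{-i-1}<w(\boldsymbol X)\le2^{-i}$, add $[-\rho_i,\rho_i]$ to the range of $f$.

These inclusions are zero convergent and isotone, even on all subintervals.

At iteration $k\ge2$ the list consists of $\boldsymbol A_i\ni1/3$ and $\boldsymbol B_j\ni2/3$, of widths $2^{-i}$ and $2^{-j}$, where $i,j\ge1$ and $i+j=k$. Both have $pu=1/2$, and
$$\boldsymbol f(\boldsymbol A_i)=[-\rho_i,\rho_i],\qquad 0\le\underline{\boldsymbol f}(\boldsymbol B_j)\le\gamma,\qquad w(\boldsymbol f(\boldsymbol B_j))=6\gamma2^{-j}.$$
No midpoint is feasible, so $\tilde f_k=3\gamma+\rho_0$ and the cut-off test deletes nothing. Also $e_k-\rho_i\le f_k\le e_k$.

If the condition in (b) fails, one of the next two cases occurs. In each we show that the box containing $2/3$ is selected infinitely often.

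3. Suppose $\limsup e_k>0$. Choose $\gamma$ and $2\le k_1<k_2<\dots$ with $e_{k_s}\ge9\gamma$. Put $k_0=0$, $\rho_0=3\gamma$, and $\rho_i=6\gamma2^{-s}$ for $k_{s-1}<i\le k_s$. Then $f_{k_s}\ge6\gamma$.

Assume $j\ge s$ at iteration $k=k_s$, as is true for $s=1$. Since $i\le k_s$, we have $w(\boldsymbol f(\boldsymbol B_j))\le\rho_i$. Therefore
$$p(f_k,\boldsymbol B_j)\ge\frac{f_k-\gamma}{\rho_i}>\frac{f_k+3\gamma}{2\rho_i}\ge p(f_k,\boldsymbol A_i).$$
Thus $\boldsymbol B_j$ is selected, and $j\ge s+1$ at iteration $k_{s+1}$. Induction completes this case.

4. Suppose infinitely many $e_k$ are negative. Take $\gamma=1$ and
$$\rho_i=\frac1{i+1}\min\bigl(\{1\}\cup\{|e_k|:k\le2i,\ e_k<0\}\bigr).$$
Assume that some $\boldsymbol B_j$ stays in the list forever. Take $k$ large with $e_k<0$, and put $\mu=\max\{1,|e_k|\}$. Then $i=k-j\ge k/2$, so $|e_k|/\rho_i\ge(i+1)\mu$. Consequently
$$p(f_k,\boldsymbol A_i)\le\frac12-\frac{(i+1)\mu}2,\qquad p(f_k,\boldsymbol B_j)\ge-\frac{|e_k|+2}{6\cdot2^{-j}}\ge-2^{j-1}\mu .$$
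For large $i$ the box $\boldsymbol B_j$ is selected, a contradiction. □

*Remark 1.* The case $\lambda_k\equiv1$ is condition (2), now without isotonicity. The case $\lambda_k\equiv0$ does not involve $f^*$. The proof of (a) applies to any subdivision with $w(\boldsymbol Y_k)\to0$, and to any further discarding tests that preserve the global minimizers.

*Remark 2.* The theorem of [5] does not extend to constrained problems. Let $f_k=L_k+\delta'(\tilde f_k-L_k)$ with any $0<\delta'<1$, which satisfies (3) for $\delta'<\delta<1$. Use the example of step 3 with $k_s=s+1$, and raise $\rho_0$ to $9\gamma/\delta'$. Then $f_k\ge6\gamma$ for $k\ge2$, so the leading boxes converge to the nonoptimal point $2/3$.

We next allow arbitrary feedback. Call a rule *online* if $f_k$ and the final tie-breaking are determined by the boxes generated so far, together with the enclosures and midpoint values of $f$ and the $g_j$ on them.

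**Theorem 2.** *Consider the class of problems whose inclusion functions are all isotone. An online rule yields convergence to global minimizers throughout this class if and only if $\underline{\boldsymbol f}(\boldsymbol Y_k)-L_k\to0$ throughout this class.*

*Proof.* Sufficiency follows from $L_k\le f^*$ and Lemma 1(b).

Conversely, suppose the rule always converges. Then $\underline{\boldsymbol f}(\boldsymbol Y_k)\to f^*$, and we must show $L_k\to f^*$. If this fails on some problem, Lemma 1(a) gives a box $\boldsymbol Z$ with $\underline{\boldsymbol f}(\boldsymbol Z)<f^*$ that stays in the list forever.

Choose a continuous $\varphi:\boldsymbol X_0\to[0,1]$, supported in $\operatorname{int}\boldsymbol Z\setminus\{m(\boldsymbol Z)\}$, with $\varphi(z)=1$ at some point $z$. Define
$$f'=(1-\varphi)f+\varphi\,\underline{\boldsymbol f}(\boldsymbol Z),\qquad g_j'=(1-\varphi)g_j+\varphi\,\underline{\boldsymbol g}_j(\boldsymbol Z).$$
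On tree boxes other than proper descendants of $\boldsymbol Z$, keep the old enclosures. They remain valid, by isotonicity in the case of ancestors of $\boldsymbol Z$. On a proper descendant $\boldsymbol X$, enclose $g'_j$ by its range. Enclose $f'$ by adding $[-w(\boldsymbol X),w(\boldsymbol X)]$ to its range and intersecting with $\boldsymbol f(\boldsymbol Z)$. Outside the tree use exact ranges.

The new problem belongs to the class and produces the same run. However, $z$ is feasible for it, and $f'(z)<\lim\underline{\boldsymbol f}(\boldsymbol Y_k)$. By Lemma 1(b) the rule fails on the new problem. □

The passage from (2) to (5) is unavoidable, even if extra evaluations are made for sampling or local search. The construction below is modelled on Specker's increasing sequences [15].

**Theorem 3.** *Let a deterministic procedure output $f_1,f_2,\dots$, each after finitely many evaluations of the functions at rational points and of their inclusions on rational boxes. Suppose that $f_k\to f^*$ on every problem with isotone inclusion functions. Then on some such problem $f_k<f^*$ for infinitely many $k$.*

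*Proof.* Let $\boldsymbol X_0=[0,1]$, $f(x)=x$ and $\boldsymbol f(\boldsymbol X)=\boldsymbol X$. Fix irrational numbers $0<z_1<z_2<\dots$ tending to 1. For a nonnegative sequence $\eta=(\eta_s)$ define
$$g_\eta(x)=\min\Bigl\{1-x,\ \inf_s\max\{|x-z_s|,\eta_s\}\Bigr\},\qquad \boldsymbol g_\eta(\boldsymbol X)=g_\eta(m(\boldsymbol X))+\tfrac12[-w(\boldsymbol X),w(\boldsymbol X)].$$
Since $g_\eta$ is 1-Lipschitz, $\boldsymbol g_\eta$ is an isotone, zero convergent inclusion function. The feasible set is $\{1\}\cup\{z_s:\eta_s=0\}$. Each evaluation depends on $\eta$ only through the value of $g_\eta$ at one rational point.

We choose positive $\eta_s$ inductively, starting with $k_0=0$ and $Q_0=\{0\}$. Let $P_s$ be the problem given by $(\eta_1,\dots,\eta_{s-1},0,0,\dots)$. Its minimum is $z_s<1$, so on $P_s$ we have $f_{k_s}<1$ for some $k_s>k_{s-1}$. Let $Q_s$ consist of $Q_{s-1}$ and the finitely many rational points used up to that output. Set $\eta_s=\operatorname{dist}(z_s,Q_s)>0$.

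For the complete sequence $\eta$, the only feasible point is 1, so $f^*=1$. If $x\in Q_s$ and $s'\ge s$, then $\eta_{s'}\le|x-z_{s'}|$. Thus the final constraint agrees on $Q_s$ with that of $P_s$. The procedure therefore outputs $f_{k_s}<1$ for every $s$. □

### 4.2. Convergence and speed of the new rule

For $\varepsilon>0$, let $N(\varepsilon)$ be the least number of iterations, over all ways of selecting boxes, after which the least lower bound is at least $f^*-\varepsilon$. Part (b) below uses the standard optimality argument for best-first search (cf. [2]).

**Theorem 4.** *Let the estimates be given by Rule A.*

*(a) On every problem the algorithm converges to global minimizers, $f_k\to f^*$, and $L_k\to f^*$.*

*(b) If $\boldsymbol f$ is isotone, the least lower bound is at least $f^*-\varepsilon$ after $\lceil\frac q{q-1}N(\varepsilon)\rceil$ iterations.*

*Proof.* (a) For $k\ge2$ we have $0\le f_k-L_k\le1/\ln k$, so Theorem 1(a) applies.

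(b) Let $T$ be the set of tree boxes that, together with all their ancestors, pass the feasibility test and have $\underline{\boldsymbol f}<f^*-\varepsilon$. No member of $T$ can be deleted. Until all members have been subdivided, one of them is in the list. Hence $|T|\le N(\varepsilon)$. By isotonicity, every listed box with $\underline{\boldsymbol f}<f^*-\varepsilon$ belongs to $T$.

Suppose $L_{k+1}<f^*-\varepsilon$. At least $k(q-1)/q$ iterations $k'\le k$ have $\nu(k')=0$. By Lemma 1(c), each selects a box with $\underline{\boldsymbol f}=L_{k'}\le L_{k+1}$, and hence a member of $T$. A further member is still in the list. Thus $k(q-1)/q<N(\varepsilon)$. □

Under (2), some minimizers may remain hidden, in the sense that they are not accumulation points [11]. Rule A allows this to be excluded.

**Corollary 1.** *Use Rule A, and suppose $\underline{\boldsymbol f}(\boldsymbol X)<f^*$ for every tree box meeting $X^*$. Then the set of accumulation points equals $X^*$. The hypothesis can always be enforced by adding $[-w(\boldsymbol X)^2,w(\boldsymbol X)^2]$ to $\boldsymbol f(\boldsymbol X)$.*

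*Proof.* A box containing $x^*\in X^*$ is never deleted, and it cannot stay in the list forever because $L_k\to f^*$. So infinitely many leading boxes contain $x^*$. □

The speed of the upper bound rests on the identity
$$p(t,\boldsymbol X)=\frac12-\frac{m(\boldsymbol f(\boldsymbol X))-t}{w(\boldsymbol f(\boldsymbol X))}. \tag{6}$$
The endpoints of a natural interval extension generally have first order errors, but its midpoint is accurate to second order.

**Definition 2.** The inclusion function $\boldsymbol f$ is *asymptotically centered* if there are a constant $M$ and nonnegative Lipschitz functions $K_1,\dots,K_n$ such that every tree box, with $m=m(\boldsymbol X)$, satisfies
$$|m(\boldsymbol f(\boldsymbol X))-f(m)|\le Mw(\boldsymbol X)^2,\qquad\Bigl|w(\boldsymbol f(\boldsymbol X))-\sum_lK_l(m)w_l(\boldsymbol X)\Bigr|\le Mw(\boldsymbol X)^2. \tag{7}$$
In particular, $w(\boldsymbol f(\boldsymbol X))\le Kw(\boldsymbol X)$ for some constant $K$.

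The next two lemmas are standard Taylor and volume arguments, included for completeness.

**Lemma 2.** *Let $f$ be an expression in constants, variables, arithmetic operations and standard functions. Let $\boldsymbol f$ be its natural interval extension, in which each operation returns its exact range. Suppose each operation is $C^2$ near the box of its arguments arising in the evaluation of $\boldsymbol f(\boldsymbol X_0)$. Then $\boldsymbol f$ is isotone and asymptotically centered.*

*Proof.* We use induction on the expression. Constants and variables are immediate, and taking ranges preserves isotonicity. Let $v=\phi(u)$, where $u=(u_s)$ is a tuple of subexpressions satisfying (7). Write $w=w(\boldsymbol X)$.

The box $\boldsymbol U=\prod_s\boldsymbol u_s(\boldsymbol X)$ has width $O(w)$ and midpoint $z=u(m)+O(w^2)$. It lies in a fixed compact box on which $\phi$ has bounded second derivatives. On $\boldsymbol U$, therefore, $\phi$ differs from its linearization at $z$ by $O(w^2)$. It follows, uniformly in $\boldsymbol X$, that
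$$m(\boldsymbol v(\boldsymbol X))=\phi(z)+O(w^2),\qquad w(\boldsymbol v(\boldsymbol X))=\sum_s|\partial_s\phi(z)|\,w(\boldsymbol u_s(\boldsymbol X))+O(w^2).$$
This gives (7) with the Lipschitz functions $K_l^v(x)=\sum_s|\partial_s\phi(u(x))|K_l^{u_s}(x)$. □

**Lemma 3.** *There is $\omega>0$ such that $w_l(\boldsymbol X)\ge\omega w(\boldsymbol X)$ for all tree boxes and all $l$. Moreover, for $0<h\le1$:*

*(a) There are $O(h^{-n})$ tree boxes of width at least $h$.*

*(b) If $X^*$ is finite and $D$ is fixed, only $O(1+\log(1/h))$ of them satisfy $d(m(\boldsymbol X))\le Dw(\boldsymbol X)$.*

*Proof.* Bisecting a longest edge preserves the first inequality with $\omega=\min\{1/2,\min_lw_l(\boldsymbol X_0)/w(\boldsymbol X_0)\}$. A box of depth $s$ and width at least $h$ thus satisfies $2^{-s}\operatorname{vol}\boldsymbol X_0\ge(\omega h)^n$. This proves (a), and shows that only $O(1+\log(1/h))$ depths occur.

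Boxes of equal depth have a common width $w$, disjoint interiors, and volume at least $(\omega w)^n$. Those counted in (b) lie in $|X^*|$ cubes of side $(2D+1)w$. Their number per depth is therefore bounded. □

**Theorem 5.** *Let $\boldsymbol f$ be isotone and asymptotically centered. Suppose that $X^*$ is finite, that all $g_j$ are negative on $X^*$, and that for some $a,b>0$*
$$a\,d(x)^2\le f(x)-f^*\le b\,d(x)^2\qquad\text{for all }x\in\boldsymbol X_0\text{ near }X^*. \tag{8}$$
*Then under Rule A there are $C,c>0$, depending on the problem and on $q$, such that*
$$\tilde f_k-f^*\le Ce^{-ck}\qquad\text{for all }k.$$
*Moreover, one of $\boldsymbol Y_1,\dots,\boldsymbol Y_k$ lies entirely within distance $Ce^{-ck}$ of a global minimizer.*

Condition (8) holds at interior, strictly feasible minimizers of a $C^2$ function with positive definite Hessians. The second conclusion shows that the stopping criterion $w(\boldsymbol f(\boldsymbol X))<\varepsilon$ of [11] is met within $O(\log(1/\varepsilon))$ iterations.

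*Proof.* It suffices to consider large $k$.

1. *The restriction $f_k\le L_k+1/\ln k$ is eventually inactive.* Let $V$ be a neighbourhood of $X^*$ in $\boldsymbol X_0$ that consists of feasible points and on which (8) holds. By Theorem 4(a), there is $k_0$ such that $\boldsymbol Y_k\subseteq V$ for $k\ge k_0$. The midpoint of $\boldsymbol Y_k$ was evaluated when the box was generated, so
$$\tilde f_k\le f(m(\boldsymbol Y_k))\qquad(k\ge k_0). \tag{9}$$
If also $\nu(k)=0$, then $\underline{\boldsymbol f}(\boldsymbol Y_k)=L_k$, and hence $\tilde f_k-L_k\le Kw(\boldsymbol Y_k)$.

At least $(k-k_0)/2$ of the iterations $k_0,\dots,k$ are of this kind. By Lemma 3(a), one of them selects a box of width $O(k^{-1/n})$. Since $\tilde f_k-L_k$ is nonincreasing, it is $O(k^{-1/n})$. After increasing $k_0$, we have
$$\tilde f_k\le L_k+1/\ln k\qquad(k\ge k_0). \tag{10}$$

2. *The case where all $K_l$ vanish on $X^*$.* Let $k\ge k_0$ and $\nu(k)=0$, and write $m=m(\boldsymbol Y_k)$, $w=w(\boldsymbol Y_k)$. Since $\underline{\boldsymbol f}(\boldsymbol Y_k)\le f^*$, conditions (7) and (8) give
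$$a\,d(m)^2\le f(m)-f^*\le w(\boldsymbol f(\boldsymbol Y_k))\le C_0\,(d(m)+w)\,w$$
for a constant $C_0$. Thus $d(m)\le Dw$ for a constant $D$. By Lemma 3(b), the least width among these boxes up to iteration $k$ is exponentially small in $k$. Both conclusions follow from (8) and (9).

3. *A comparison box.* From now on assume $K_l(x^*)>0$ for some $l$ and some $x^*\in X^*$. By (7) and Lemma 3, there is $\kappa>0$ such that
$$w(\boldsymbol f(\boldsymbol X))\ge\kappa w(\boldsymbol X) \tag{11}$$
for all tree boxes contained in a small neighbourhood of $x^*$.

Fix an infinite branch of tree boxes containing $x^*$. Let $\boldsymbol Z_k$ be its member in the list at iteration $k$, and put $H_k=w(\boldsymbol Z_k)$. A member of the branch with sufficiently small width $H$ satisfies
$$\underline{\boldsymbol f}\le f^*+(b+M)H^2-\kappa H/2\le f^*-4H^2 .$$
By isotonicity, all members have $\underline{\boldsymbol f}<f^*$. Since $L_k\to f^*$, each is eventually selected, so $H_k$ decreases to zero. Small members also have $pu=1$, because $x^*$ is strictly feasible. Increasing $k_0$ again, we obtain for $k\ge k_0$
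$$\begin{gathered}H_k\le1,\qquad pu(\boldsymbol Z_k)=1,\qquad w(\boldsymbol f(\boldsymbol Z_k))\ge\kappa H_k,\qquad L_k\le f^*-4H_k^2,\\ \tilde f_k\le f^*+bH_k^2,\qquad m(\boldsymbol f(\boldsymbol Z_k))\le f^*+(b+M)H_k^2.\end{gathered} \tag{12}$$

4. *At the correct scale, test (4) is passed.* Put $C_1=2K(b+M+1)/\kappa$. Fix $i\ge1$ with $2^i\ge C_1^2+2M$ and $q^i\ge k_0$. Consider an iteration with $\nu(k)=i$ at which $h=h_i$ satisfies $h/2<H_k\le h$.

We have $t_k\ge f^*-h^2\ge f^*-4H_k^2\ge L_k$. Together with (10), this gives $f_k=t_k$. Lemma 1(c) gives $p(t_k,\boldsymbol Y_k)\ge0$, so
$$p(t_k,\boldsymbol Y_k)\ge pup(t_k,\boldsymbol Y_k)\ge pup(t_k,\boldsymbol Z_k)=p(t_k,\boldsymbol Z_k).$$
By (6) and (12),
$$\frac{m(\boldsymbol f(\boldsymbol Y_k))-t_k}{w(\boldsymbol f(\boldsymbol Y_k))}\le\frac{m(\boldsymbol f(\boldsymbol Z_k))-t_k}{w(\boldsymbol f(\boldsymbol Z_k))}\le\frac{(b+M+1)h^2}{\kappa h/2}.$$
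Write $w=w(\boldsymbol Y_k)$ and $\Delta=f(m(\boldsymbol Y_k))-t_k$. Using (7), we obtain
$$\Delta\le C_1hw+Mw^2\le\tfrac12h^2+\bigl(\tfrac12C_1^2+M\bigr)w^2 .$$
By (9), $h^2\le\Delta$. Hence $\Delta\le(C_1^2+2M)w^2\le2^iw^2$, which is (4).

It follows that
$$H_k\le h_i\quad\text{at the start of every iteration }k\ge k_0. \tag{13}$$
Indeed, (13) holds while $h_i=1$. If it holds at an iteration where $h_i$ is halved, the argument above shows that already $H_k\le h_i/2$. Since $H_k$ is nonincreasing, (13) persists.

5. *Test (4) cannot be passed too often.* Consider any iteration with $\nu(k)=i$ at which (4) holds, and write $m=m(\boldsymbol Y_k)$, $w=w(\boldsymbol Y_k)$. By (9) and (4), $h_i^2\le2^iw^2$. By (8), (4), (12) and (13),
$$a\,d(m)^2\le f(m)-f^*\le bh_i^2+2^iw^2\le(b+1)2^iw^2 .$$
Thus $w\ge2^{-i/2}h_i$ and $d(m)\le Dw$ for a constant $D$.

Suppose $h_i$ has been halved $J$ times in the first $k$ iterations. By Lemma 3(b), it has been kept at only $O(J+1)$ of the iterations with $\nu=i$. The total number of these iterations is at least $k(q-1)q^{-i-1}-1$. Therefore $J\ge c'k-C'$ for constants $c',C'>0$.

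Now (12) and (13) give $H_{k+1}\le2^{-J}$ and $\tilde f_{k+1}-f^*\le b\,4^{-J}$. The parent of $\boldsymbol Z_{k+1}$ is one of the first $k$ leading boxes, contains $x^*$, and has width at most $2^{1-J}$. This proves both conclusions. □

## 5. Comparison with earlier rules

### 5.1. Problems without active constraints

The following bound covers the Moore–Skelboe rule and every choice of estimates satisfying (3). Its first part is a form of the cluster effect of Du and Kearfott [6]. As before, no derivative based discarding tests are used.

**Theorem 6.** *Under the assumptions of Theorem 5, suppose that all of $\boldsymbol X_0$ is feasible and that $K_l(x^*)>0$ for some $l$ and $x^*\in X^*$. Then there is $c>0$ such that every way of selecting boxes gives $f^*-L_k\ge ck^{-2/n}$. If $L_k\le f_k\le L_k+\delta(\tilde f_k-L_k)$ with $0\le\delta<1$, then*
$$w(\boldsymbol f(\boldsymbol Y_k))\ge(1-\delta)\,c\,k^{-2/n}.$$

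*Proof.* Take $\kappa$ from (11), and $\beta>0$ with $b\beta^2\le\kappa/8$. Consider a depth with small width $w$. By volume, at least $\beta^nw^{-n/2}$ boxes of this depth meet the ball of radius $\beta\sqrt w$ about $x^*$. Each satisfies
$$\underline{\boldsymbol f}\le f^*+b(\beta\sqrt w+w)^2+Mw^2-\kappa w/2\le f^*-\kappa w/4 .$$
If $k\le\beta^nw^{-n/2}$, one of them has not been subdivided before iteration $k$. This box or one of its ancestors is in the list, so $L_k\le f^*-\kappa w/4$ by isotonicity. Widths at consecutive depths differ by a factor of at most 2, so $w$ can be chosen of order $k^{-2/n}$. This proves the first claim.

For the second, $\overline{\boldsymbol f}(\boldsymbol Y_k)\ge f(m(\boldsymbol Y_k))\ge\tilde f_k$, and $\underline{\boldsymbol f}(\boldsymbol Y_k)\le f_k$ by Lemma 1(c). Hence
$$w(\boldsymbol f(\boldsymbol Y_k))\ge\tilde f_k-f_k\ge(1-\delta)(f^*-L_k).\qquad\square$$

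As an example, take the natural interval extension of
$$f(x)=\sum_{l=1}^n(x_l^2-2x_l),\qquad\boldsymbol X_0=[0,3]^n. \tag{14}$$
Here $x^*=(1,\dots,1)$ and $K_l(x^*)=4$. Since no power of 2 is divisible by 3, every tree box satisfies $d(m(\boldsymbol X))\ge w(\boldsymbol X)/6$.

Under the estimates of Theorem 6, all boxes generated in $k$ iterations have width $\Omega(k^{-2/n})$. Hence $\tilde f_k-f^*=\Omega(k^{-4/n})$, and an $\varepsilon$-optimal point requires $\Omega(\varepsilon^{-n/4})$ iterations. Rule A needs $O(\log(1/\varepsilon))$. No selection rule has a better order on (14), because $k$ iterations reach depth at most $k$.

### 5.2. A problem with an active constraint

Strict feasibility cannot be omitted from Theorem 5, even if $f^*$ is known.

**Theorem 7.** *Take (14) with $n=1$, and add the constraint $1-x\le0$ with its exact range as inclusion. There is $c>0$ such that every sequence of estimates gives $\tilde f_k-f^*\ge ck^{-4}$.*

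*Proof.* Here $f^*=-1$. For $\boldsymbol X=[1+u,1+u+w]$ and $\tau=t-f^*$,
$$p(t,\boldsymbol X)=\frac{\tau+2w-u^2}{w(4+2u+w)} .$$
Every second tree box containing 1 has the form $\boldsymbol Z=[1-2H/3,\,1+H/3]$, with $pu(\boldsymbol Z)=1/3$. We claim that $\boldsymbol Z$ is not selected at iteration $k$ if $H\le1/(64k^2)$.

The index $pup(t,\boldsymbol Z)$ is affine in $\tau$. Its slope lies in $[1/(12H),1/(11H)]$, and its value at $\tau=0$ is below $1/5$.

Call a tree box a *competitor* if $0<u\le1/8$ and $u^2\le w$. Every tree box with $u>0$ has $w\le3u$ and $pu=1$. Thus the index of a competitor has slope in $[1/(5w),1/(4w)]$ and value at least $1/5$ at $\tau=0$. Competitors are feasible and have $\underline{\boldsymbol f}<f^*$, so they are never deleted.

Suppose $\boldsymbol Z$ is in the list at iteration $k$. The $k$ boxes generated but not yet subdivided, including deleted ones, partition $[0,3]$.

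- Let $\tau\ge0$. The sibling $[1+H/3,1+4H/3]$ of $\boldsymbol Z$ contains one of these boxes with $H/k\le w\le H$. Since $u^2\le2H^2\le H/k$, this box is a competitor. Its slope exceeds that of $\boldsymbol Z$, so its index is larger.
- Let $\tau<0$. The interval $[1+H,1+\sqrt H]$ has length at least $7\sqrt H/8$. It therefore meets one of these boxes with $w\ge7\sqrt H/(8k)\ge7H$. This box lies to the right of $\boldsymbol Z$ and has $u\le\sqrt H$, so it is a competitor. Its slope is smaller than that of $\boldsymbol Z$, so again its index is larger.

This proves the claim. Given $k$, take the largest $\boldsymbol Z$ of the above form with $H\le1/(64k^2)$. Then $H\ge1/(256k^2)$, and $\boldsymbol Z$ is not subdivided in the first $k$ iterations. All midpoints generated by then are at distance at least $H/6$ from 1. Hence $\tilde f_k-f^*\ge H^2/36$. □

## 6. Conclusions and future research

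Selection by the index $pup$ does not require knowledge of the global minimum. It is enough that the estimates eventually stay at or above the least lower bound and have limit superior at most $f^*$. Rule A meets this condition on every problem, whereas the earlier condition (2) cannot always be met by deterministic finite evaluation. For isotone objective inclusions, Rule A is nearly optimal for the lower bound. Under the assumptions of Theorem 5, it also gives linear convergence of the upper bound.

The linear rate concerns finding good feasible points. Certifying their quality remains subject to the cluster effect, as Theorem 6 shows. The constants in Theorem 5 may be large, and we have not tested the rule numerically. By Theorem 7, a linear rate that covers active constraints in general needs a change in the algorithm beyond the choice of $f_k$. Finding a feasibility index with this property is an open problem.
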